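# Sparse Representations and Convex Minimization With O(n) Single-Weight Updates per Bit of Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**—We present a deterministic reweighted least-squares algorithm that modifies one weight at a time. Consider the $\ell_1$-penalized least-squares criterion with a vector $b$ of $n$ real or complex observations, a penalty $0<h\le\|b\|_2$, and any dictionary whose atoms have norm at most one. The algorithm reaches a duality gap $\epsilon\|b\|_2^2$ after $O(n\log(2n\|b\|_2/(h\epsilon)))$ correlation tests and rank-one updates, whatever the size or coherence of the dictionary. It is also a general cutting-plane method. Given a separation oracle for a convex subset of $[-R,R]^N$, it finds a point of the set, or shows that the set contains no ball of radius $\rho\le R$, with $O(N\log(2R/\rho))$ calls and $O(N^3\log(2R/\rho))$ further operations. The best earlier bound on the operations known to us has $\log(NR/\rho)$ in place of $\log(2R/\rho)$, and requires both randomization and fast matrix multiplication. Operations are counted in exact real arithmetic with square roots.

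**Index Terms**—Computational complexity, convergence of numerical methods, cutting-plane methods, reweighted least squares, sparse representations.

## I. INTRODUCTION

A standard way to represent a signal $b$ by a few columns, or atoms, of an $n\times m$ dictionary $A$ is to minimize

$$f(x)=\tfrac12\|Ax-b\|_2^2+h\|x\|_1,\qquad h>0. \tag{1}$$

Fuchs [1] studied the reweighted least-squares iteration

$$x^+=DA^*(ADA^*+hI)^{-1}b,\qquad D=\operatorname{diag}(|x|), \tag{2}$$

and proved its convergence, without a rate, when no component vanishes along the way. He closed by contrasting two families of algorithms. Iteration (2) accepts complex data and can revise its earlier choices, but it forms and inverts a new matrix at every step. The fast solvers handle one component per step, but most of them are tied to real data. This raises the question we address: can (1) be minimized, for real or complex data, by changing one weight at a time, with few changes in the worst case?

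The known rates for variants of (2) either require a null space property [2], [3] or are polynomial in the inverse of the accuracy [4], [5]. The homotopy method [6] makes rank-one steps, but it relies on a piecewise linear path, which is lost in the complex case and can have exponentially many segments in the real case [7]. Interior-point methods with lazy updates make a number of weight changes that is nearly linear in $m$, see [8]. The situation of interest here is $m\gg n$, and we want a count that does not involve $m$.

Such a count suggests working on the dual of (1), which has $n$ unknowns, and treating each atom as a cutting plane. The cost of cutting-plane methods is an old question. In dimension $N$, with $R$ and $\rho$ as in the abstract, write $L=\log(NR/\rho)$. The ellipsoid method [9] makes one rank-one update per oracle call, but the number of calls is quadratic in $N$. The center of gravity method [9] and the inscribed ellipsoid method [10] use a number of calls linear in $N$, with far more expensive steps. Vaidya [11] obtained $O(NL)$ calls at the price of a matrix inversion per call. Lee, Sidford and Wong [12] reduced the total work to $O(N^3L^{O(1)})$, and Jiang, Lee, Song and Wong [13] to $O(N^3L)$. These two methods maintain leverage scores with randomized data structures, and the second rests on fast rectangular matrix multiplication.

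We show that $O(N\log(2R/\rho))$ calls suffice, with a constant number of rank-one updates per call on average. The average work per call is then $O(N^2)$, as for the ellipsoid method. To our knowledge, no earlier deterministic method combines this work per call with a number of calls linear in $N$. Applied to (1), the method answers the question above.

Several ingredients are borrowed. The closest work is that of Atkinson and Vaidya [14], whose analytic center method needs $O(NL^2)$ calls. From it we take the idea of resetting a reference slack when the slack has grown by a fixed factor, and of counting cuts through a determinant. Simplices were used as localization sets by Yamnitsky and Levin [15]. A constraint is brought in by raising its multiplier, as in [16], and in the absence of resets this step is a space dilation in the sense of Shor [17]. We also use greedy row removal [18] and accuracy certificates [19]. The new point is a least-squares model in which a reset does not move the current point, and in which a fixed fraction of the cuts are provably never reset. No barrier has to be recentered, and leverage scores are needed only once every $\Theta(N)$ calls.

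Section II describes the algorithm and Section III analyzes it. Complex data are treated in Section IV and general convex problems in Section V.

## II. PROBLEM FORMULATION

### A. Criterion

The atoms satisfy $\|a\|_2\le1$. There may be infinitely many of them, in which case $x$ has finite support. The dictionary is accessed only through a *correlation test*: given $y$, it returns an atom with $|a^*y|>h$, or states that there is none. For a dense $n\times m$ matrix, a test costs $O(mn)$ operations.

An operation is an addition, subtraction, multiplication, division, comparison or square root of real numbers. Dividing $b$, $h$ and $x$ by $\|b\|_2$ divides $f$ by $\|b\|_2^2$, so we assume $\|b\|_2=1$. Until Section IV the data are real, $N=n$, and $\langle\cdot,\cdot\rangle$ is the scalar product of $\mathbb R^N$.

### B. Optimality Conditions

Define

$$q(r)=\langle b,r\rangle-\tfrac12\|r\|_2^2,\qquad C=\{r:\ |a^*r|\le h\ \text{for every atom } a\}.$$

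Expanding the squares gives

$$f(x)-q(r)=\tfrac12\|b-Ax-r\|_2^2+\big(h\|x\|_1-\langle Ax,r\rangle\big). \tag{3}$$

For $r\in C$ both terms are nonnegative, so the *duality gap* $f(x)-q(r)$ bounds $f(x)-\inf f$. If $b\in C$, then $x=0$ is optimal. One preliminary test settles this case, and we assume $b\notin C$, which forces $h<1$. The maximizer $r_o$ of $q$ on $C$ is the projection of $b$ onto $C$. Since $0\in C$, one has $\|r_o\|_2\le1$.

We describe a simplex $\Delta\subset\mathbb R^N$ by its barycentric coordinates $\ell_0,\dots,\ell_N$. These affine functions sum to one, and $\Delta$ is the set where they are all nonnegative. If $\delta$ is the absolute determinant of any $N$ of their gradients, then

$$\operatorname{vol}\Delta=\frac1{N!\,\delta}. \tag{4}$$

The simplex

$$S_R=\Big\{r:\ r_i\ge-R\ \text{for all } i,\ \ \textstyle\sum_i r_i\le NR\Big\}$$

contains $[-R,R]^N$. Its volume is $(2NR)^N/N!$ and its squared diameter is at most $8N^2R^2$. For criterion (1) we start from $\Delta_0=S_2$.

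A *cut* at a point $y$ is an affine function $c(r)=\langle v,r-y\rangle$ with $v\neq0$. At any $y$, at most one test provides a cut with $c(r_o)\ge0$, as follows.

1) If $y\notin\Delta_0$, take a coordinate $\ell$ of $\Delta_0$ with $\ell(y)<0$ and put $c=\ell-\ell(y)$. This cut is positive on $\Delta_0$.

2) If $y\in\Delta_0$ and the test returns $a$, put $\tilde a=\operatorname{sign}(a^Ty)\,a$ and

$$c(r)=\langle\tilde a,y-r\rangle\ \ge\ h-\langle\tilde a,r\rangle. \tag{5}$$

3) If $y\in\Delta_0\cap C$, then $y\ne b$. Put

$$c(r)=\langle b-y,r-y\rangle\ \ge\ q(r)-q(y), \tag{6}$$

where the inequality expresses the concavity of $q$.

### C. Iterative Algorithm

The algorithm works in *cycles*. Each cycle turns a simplex $\Delta$ into a simplex $\Delta^+$, from which the next one starts. It does not use the origin of the cuts.

During a cycle we keep a list of *terms*. Term $j$ consists of an affine function $s_j$, a multiplicity $w_j\in\{1,8\}$ and a reference value $\sigma_j>0$. Whenever a cut is requested, the current point is

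$$y=\arg\min_r\ \sum_j d_j\big(s_j(r)-4\sigma_j\big)^2,\qquad d_j=w_j/\sigma_j^2. \tag{7}$$

We write

$$u_j=s_j/\sigma_j,\qquad g_j=\nabla u_j,\qquad z_j=4-u_j(y),\qquad H=\sum_j w_jg_jg_j^T .$$

The normal equation of (7) is $\sum_jw_jz_jg_j=0$. The cuts (5) contribute to $H$ a matrix of the form $ADA^T$, as in (2). Changing one weight $d_j$ changes $H$ by a matrix of rank one, and we update $H^{-1}$ by the Sherman–Morrison formula.

*Initialization:* Take the $N+1$ coordinates of $\Delta$ as terms, with $s_j=\ell_j$, $w_j=8$ and $\sigma_j=1/(N+1)$. Let $y$ be the centroid of $\Delta$. All the $z_j$ equal 3 and the $g_j$ sum to zero, so the normal equation holds.

*Insertion, performed $T=130(N+1)$ times:* Request a cut $c$ at the current point, and let $v$ be its gradient. Keeping the function $c$ fixed, increase a parameter $\phi$ from zero and move $y$ according to

$$\frac{dy}{d\phi}=H^{-1}v. \tag{8}$$

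Two kinds of events occur.

- (a) When some $u_j(y)$ reaches 3, replace $\sigma_j$ by $3\sigma_j$, update $H^{-1}$, and continue. We call this a *reset* of term $j$.
- (b) When $\phi\,c(y)$ reaches 3, append the term $s=c$, $w=1$, $\sigma=c(y)$, update $H^{-1}$, and set $\phi=0$. This ends the insertion.

The motion is rectilinear between events, so the next event is found by a ratio test and a quadratic equation. Simultaneous events are processed one after the other, resets first. After each event compute

$$\Gamma=\sum_jw_jz_ju_j(y)+\phi\,c(y), \tag{9}$$

and stop if $\Gamma\le0$.

*Erasure:* After the last insertion, freeze the values $z_j$ and $\Gamma$. While more than $N$ terms remain, erase a term with the smallest leverage $w_jg_j^TH^{-1}g_j$ and update $H^{-1}$. Let $B$ be the set of the $N$ remaining terms. The coordinates of $\Delta^+$ are the $N+1$ functions

$$\frac{w_jz_j}{\Gamma}\,u_j\quad(j\in B),\qquad\qquad \sum_{j\notin B}\frac{w_jz_j}{\Gamma}\,u_j . \tag{10}$$

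## III. CONVERGENCE ANALYSIS

The main result concerns one cycle and holds for arbitrary cuts.

*Proposition 1:* Let $\Delta$ be an $N$-dimensional simplex. Whatever cuts are supplied, a cycle uses at most $130(N+1)$ cuts, $O(N)$ rank-one updates, $O(N^3)$ operations and $O(N^2)$ memory locations. Let $\Pi$ be the set of points of $\Delta$ at which all these cuts are nonnegative. Either the cycle stops on $\Gamma\le0$ and $\Pi$ is empty, or it returns a simplex such that

$$\Pi\subset\Delta^+,\qquad \operatorname{vol}\Delta^+\le2^{-N}\operatorname{vol}\Delta .$$

*Proposition 2:* Assume that the atoms have norm at most one, $\|b\|_2=1$, $b\notin C$ and $0<\epsilon\le1$. Run

$$k=\Big\lceil\log_2\frac{81N^2}{h\epsilon}\Big\rceil \tag{11}$$

cycles from $S_2$ with the cuts of Section II-B. One obtains a vector $x$ with at most $N$ nonzero components and a point $\hat r\in C$ such that $f(x)-q(\hat r)\le\epsilon$. This takes at most $130(N+1)k$ correlation tests, $O(Nk)$ rank-one updates, and $O(N^3k)$ operations besides the tests.

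The proof goes as follows. We first show that the residuals $z_j$ are valid multipliers at all times. A balance of squared residuals then limits the number of resets to about half the number of cuts. Each cut that is never reset multiplies a lower bound on $\det H$ by $4/3$, and a large determinant gives a small simplex. Finally, the multipliers yield $x$.

*Comments:* The point $y$ is not a center of $\Pi$, and it may violate earlier cuts. This does no harm, since a violation only increases the corresponding $z_j$. The one thing to prevent is a small $z_j$, and the resets do this. In particular, no existing weight is ever increased during the insertions.

### A. Invariants

Throughout the insertions $H$ is positive definite, because the gradients of the initial terms span $\mathbb R^N$. Rule (a) keeps $u_j(y)\le3$, so that

$$z_j\ge1\quad\text{for all } j. \tag{12}$$

We claim that, at all times,

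$$\sum_jw_jz_jg_j+\phi\,v=0. \tag{13}$$

This holds initially. Along (8), the derivative of the left side is $-H\,dy/d\phi+v=0$. At a reset, $z_j$ goes from 1 to 3 while $g_j$ is divided by 3, so $z_jg_j$ is unchanged. At event (b), the new term has $u(y)=1$, $z=3$ and $g=v/c(y)$. Its contribution $3v/c(y)$ equals $\phi v$, which it replaces. This proves (13), and hence (7).

By (13), the affine function $\sum_jw_jz_ju_j+\phi c$ has zero gradient. With (9), this gives

$$\sum_jw_jz_j\,u_j(r)+\phi\,c(r)=\Gamma\qquad\text{for all } r\in\mathbb R^N. \tag{14}$$

At a point of $\Pi$, every summand is nonnegative, and at least one of those coming from the initial terms is positive. Therefore $\Gamma\le0$ implies that $\Pi$ is empty.

### B. Number of Resets

Let $\nu_1$ be the number of resets made so far on cuts, let $\nu_0$ be the number made on initial terms, and put $\nu=\nu_1+8\nu_0$. Consider

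$$P=\sum_jw_j\,(16-z_j^2).$$

Initially $P=56(N+1)$. Since $16-z^2=u^2+2zu$ when $z=4-u$, definition (9) gives

$$2\Gamma\le P+2\phi\,c(y). \tag{15}$$

We follow $P$ during one insertion. Write $\gamma(\phi)=c(y(\phi))$, so that $\gamma(0)=0$ and $\gamma'=v^TH^{-1}v>0$. Resets only decrease $H$ in the semidefinite order. Hence $\gamma'$ is nondecreasing and $\gamma$ is convex.

Between events, (13) gives

$$\frac{dP}{d\phi}=2\sum_jw_jz_j\,g_j^T\frac{dy}{d\phi}=-2\phi\,\gamma'(\phi).$$

By convexity, $\int_0^\phi\gamma(s)\,ds\le\phi\gamma(\phi)/2$. The motion up to $\phi$ therefore lowers $P$ by

$$2\int_0^\phi s\,\gamma'(s)\,ds=2\phi\gamma(\phi)-2\int_0^\phi\gamma(s)\,ds\ \ge\ \phi\,\gamma(\phi).$$

A reset of term $j$ lowers $P$ by $8w_j$, so it leaves $P+8\nu$ unchanged. At event (b), the motion has lowered $P$ by at least 3, and the new term adds $16-9=7$. A complete insertion thus raises $P+8\nu$ by at most 4.

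Before event (b), the quantity $P+8\nu+2\phi\gamma$ exceeds its value at the start of the insertion by at most $\phi\gamma\le3$. With (15), we conclude that at every event of the $t$-th insertion, including the last,

$$2\Gamma+8\nu\ \le\ 56(N+1)+4t\ \le\ 576(N+1). \tag{16}$$

As long as the algorithm has not stopped, $\Gamma>0$, and so

$$\nu\le72(N+1),\qquad \Gamma\le288(N+1). \tag{17}$$

There are thus finitely many resets. Since $\phi\gamma(\phi)$ increases without bound, every insertion ends unless the algorithm stops first. In the next two subsections we assume that it does not stop.

### C. Growth of the Determinant

Consider the moment at which a cut is appended, and let $H$ be the matrix just before this. Since $\gamma'$ is nondecreasing, $\gamma\le\phi\,v^TH^{-1}v$. The new gradient $g=v/\gamma$ therefore satisfies

$$g^TH^{-1}g\ \ge\ \frac1{\phi\gamma}=\frac13. \tag{18}$$

Let $H_0$ be the initial matrix and $H_T$ the matrix after the last insertion. Let $E_0$ be the contribution of the initial terms to $H_T$. Each reset of such a term divides one gradient by 3, so the Cauchy–Binet formula gives

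$$\det E_0\ge9^{-\nu_0}\det H_0 .$$

List the cuts that are never reset during the cycle in their order of arrival. Their number $J$ is at least $T-\nu_1$. Denote their gradients by $\bar g_1,\dots,\bar g_J$, and put $E_i=E_{i-1}+\bar g_i\bar g_i^T$.

Just before $\bar g_i$ was appended, the initial terms had at least their final weights, and $\bar g_1,\dots,\bar g_{i-1}$ were present. At that moment $H\succeq E_{i-1}$, and (18) implies $\bar g_i^TE_{i-1}^{-1}\bar g_i\ge1/3$. Hence

$$\det E_i=\big(1+\bar g_i^TE_{i-1}^{-1}\bar g_i\big)\det E_{i-1}\ \ge\ \tfrac43\det E_{i-1}.$$

Now $H_T\succeq E_J$ and $9<(4/3)^8$. Using (17), we obtain

$$\frac{\det H_T}{\det H_0}\ \ge\ \Big(\frac43\Big)^{T-\nu_1}9^{-\nu_0}\ \ge\ \Big(\frac43\Big)^{T-\nu}\ \ge\ \Big(\frac43\Big)^{58(N+1)}. \tag{19}$$

### D. Contraction of the Simplex

The erasure starts with $M=131(N+1)$ terms. When $i>N$ terms remain, their leverages sum to $N$, so the smallest one, $\tau$, is at most $N/i$. Erasing that term multiplies $\det H$ by $1-\tau\ge(i-N)/i$. The product of these lower bounds is $1/\binom MN$, and

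$$\binom MN\le\binom M{N+1}\le(131\,\mathrm e)^{N+1}\le357^{N+1}.$$

It follows that

$$\det\sum_{j\in B}w_jg_jg_j^T\ \ge\ 357^{-(N+1)}\det H_T>0. \tag{20}$$

The functions (10) sum to one by (14), and $N$ of them have independent gradients by (20). They are thus the coordinates of a simplex $\Delta^+$. They are nonnegative on $\Pi$, so $\Pi\subset\Delta^+$.

Let $\delta$ and $\delta_+$ be the determinants in (4) for $\Delta$ and $\Delta^+$. By (12), $w_j^2z_j^2\ge w_j$. This inequality and the initialization give, respectively,

$$\delta_+^2\ \ge\ \Gamma^{-2N}\det\sum_{j\in B}w_jg_jg_j^T,\qquad\quad \det H_0\ \ge\ 8^N(N+1)^{2N}\delta^2 .$$

Combining them with (17), (19) and (20) yields

$$\frac{\delta_+^2}{\delta^2}\ \ge\ \Big(\frac8{288^2}\Big)^N\left(\frac{(4/3)^{58}}{357}\right)^{N+1}.$$

One has $288^2/8=10368$ and $(4/3)^{58}>1.7\times10^7$. The right side therefore exceeds $(47000/10368)^N>4^N$. By (4), $\operatorname{vol}\Delta^+\le2^{-N}\operatorname{vol}\Delta$.

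### E. Cost of a Cycle

There are never more than $M=O(N)$ terms, so the memory is $O(N^2)$. The initialization costs $O(N^3)$ by Gaussian elimination. After the first cycle it can also be done by $N+1$ rank-one updates, since (10) rescales the $N$ remaining terms and adds one.

By Section III-B there are at most $202(N+1)+1$ events. Each requires the vector $H^{-1}v$, its scalar products with the $g_j$, a ratio test, a quadratic equation and one rank-one update. This is $O(N^2)$ operations.

The leverages are computed once, in $O(MN^2)$ operations. Each of the $M-N$ erasures changes $H^{-1}$ by a rank-one matrix, from which all the leverages are updated in $O(MN)$ operations. The total is $O(N^3)$, and Proposition 1 is proved. $\square$

*Remark 1:* Longer cycles give a better constant. With $T=400(N+1)$, the same computation gives $\nu\le207(N+1)$, $\Gamma\le828(N+1)$ and $\operatorname{vol}\Delta^+\le2^{-26N}\operatorname{vol}\Delta$. This is fewer than $16(N+1)$ cuts for each factor $2^{-N}$.

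### F. Recovery of the Representation

We now prove Proposition 2. All the cuts are nonnegative at $r_o\in\Delta_0$. By induction, $r_o$ belongs to every simplex and no cycle stops on $\Gamma\le0$.

Let $c_t$ denote the cuts of types 2) and 3). By (10) and induction, the coordinates of the last simplex $\Delta_k$ can be written

$$\ell_i=\sum_t\lambda_{it}\,c_t+\pi_i,\qquad\lambda_{it}\ge0 .$$

Here $\pi_i$ collects the coordinates of $\Delta_0$ and the cuts of type 1), so it is nonnegative on $\Delta_0$. Put $\lambda_t=\sum_i\lambda_{it}$. Summing over $i$ gives

$$\sum_t\lambda_t\,c_t(r)\le1\qquad\text{for all } r\in\Delta_0. \tag{21}$$

The $\lambda_t$ are computed by substituting (10) backwards in $\sum_i\ell_i$. Each term of a cycle occurs in exactly one function of (10), so this costs $O(N)$ operations per cycle.

We next show that the sum of the $\lambda_t$ is large. The squared diameter of $\Delta_0$ is at most $V=32N^2$, and $b\in\Delta_0$. Hence $|c_t|\le V$ on $\Delta_0$, and

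$$\Delta_0\subset\Big\{r:\ \ell_i(r)\ge-V\sum_t\lambda_{it}\ \text{ for all } i\Big\}.$$

The set on the right is a translate of $(1+V\sum_t\lambda_t)\Delta_k$. Comparing volumes and using Proposition 1, we get

$$1+V\sum_t\lambda_t\ \ge\ 2^k. \tag{22}$$

Let $\alpha$ and $\beta$ be the sums of the $\lambda_t$ over the cuts of types 2) and 3), respectively. Let $\hat r$ maximize $q$ among the origin and the points at which a cut of type 3) was made. Then $\hat r\in C$ and $0\le q(\hat r)\le1/2$. Substituting (5) and (6) in (21) gives, for all $r\in\Delta_0$,

$$h\alpha-\Big\langle\sum_{\text{type 2}}\lambda_t\tilde a_t,\ r\Big\rangle+\beta\big(q(r)-q(\hat r)\big)\ \le\ 1. \tag{23}$$

At $r=0$ this yields $h\alpha\le1+\beta/2$. Since $h<1$, it follows that $\alpha+\beta\le(1+3\beta/2)/h$. If $\beta<1/\epsilon$, then (22) would give

$$2^k<1+\frac{80N^2}{h\epsilon}\le\frac{81N^2}{h\epsilon},$$

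contrary to (11). Thus $\beta\ge1/\epsilon$.

Put $\xi_t=\lambda_t/\beta$ for the cuts of type 2). Collecting the signs and the repeated atoms defines a vector $x$ with $Ax=\sum_t\xi_t\tilde a_t$ and $\|x\|_1\le\sum_t\xi_t=\alpha/\beta$. Dividing (23) by $\beta$ gives, for $\|r\|_2\le2$,

$$h\sum_t\xi_t+\langle b-Ax,r\rangle-\tfrac12\|r\|_2^2\ \le\ q(\hat r)+\epsilon\ \le\ \tfrac32 .$$

If $\|b-Ax\|_2>2$, the vector $r$ of norm 2 in the direction of $b-Ax$ would make the left side exceed 2. We may therefore take $r=b-Ax$, and obtain

$$f(x)\ \le\ \tfrac12\|b-Ax\|_2^2+h\sum_t\xi_t\ \le\ q(\hat r)+\epsilon. \tag{24}$$

It remains to reduce the number of atoms, by Carathéodory's argument. Process the $\tilde a_t$ one by one, keeping a linearly independent set. When a new vector creates a dependence $\sum_t\eta_t\tilde a_t=0$, choose the sign of $\eta$ so that $\sum_t\eta_t\le0$. Some $\eta_t$ is then negative. Replace $\xi$ by $\xi+s\eta$, with the largest $s\ge0$ that keeps it nonnegative, and discard a vector with $\eta_t<0$ whose coefficient is now zero.

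The remaining set is independent, $Ax$ is unchanged, and $\sum_t\xi_t$ has not increased. Hence (24) is preserved. With an updated QR factorization, each of the $O(Nk)$ vectors costs $O(N^2)$ operations, and at most $N$ remain at the end. $\square$

*Remark 2:* For a dense dictionary with $m\ge n$, the whole run costs $O(mn^2k)$ operations. With ordinary matrix products, this is the cost of $O(k)$ iterations of (2). Moreover, (3) with $r=r_o$ shows that the residual satisfies $\|b-Ax-r_o\|_2\le\sqrt{2\epsilon}$.

## IV. EXTENSION TO THE COMPLEX CASE

Let $A$, $b$ and $x$ be complex, with $\|x\|_1$ the sum of the moduli.

*Corollary:* Proposition 2 holds for complex data, with $N=2n$.

*Proof:* Identify $\mathbb C^n$ with $\mathbb R^{2n}$, with $\langle r,r'\rangle=\Re(r^*r')$. Identity (3) is unchanged, and $\langle Ax,r\rangle\le h\|x\|_1$ still holds on the closed convex set $C$.

When the test at $y$ returns $a$, put $\zeta=a^*y/|a^*y|$ and $\tilde a=\zeta a$. Then $\langle\tilde a,y\rangle=|a^*y|>h$, while $\langle\tilde a,r\rangle\le|a^*r|\le h$ for $r\in C$. Thus (5) holds and $c(r_o)\ge0$.

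Proposition 1 applies to arbitrary cuts. In Section III-F, the coefficient of an atom becomes the sum of the $\xi_t\zeta_t$ over the cuts that used it. One still has $Ax=\sum_t\xi_t\tilde a_t$ and $\|x\|_1\le\sum_t\xi_t$, which is all that the argument needs. Linear independence is understood over $\mathbb R$. $\square$

*Remark 3:* For the sinusoidal dictionaries considered in [1], take any $n$ integer sampling instants and a regular grid of $m\ge n$ frequencies, with $m$ a power of two. A test is then one fast Fourier transform. The total cost is $O\big((m\log m+n^2)\,nk\big)$, however the instants are placed.

## V. EXTENSION TO GENERAL CONVEX PROBLEMS

A *separation oracle* for a convex set $K$ either confirms that $y\in K$ or returns a cut at $y$ that is nonnegative on $K$.

*Proposition 3:* Let $K\subset[-R,R]^N$ be a convex set with a separation oracle, and let $0<\rho\le R$. In each case below, the algorithm started from $S_R$ makes at most $130(N+1)k$ calls to each oracle and $O(N^3k)$ further operations, with $O(N^2)$ memory locations.

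1) With $k=\lfloor\log_2(2R/\rho)\rfloor+1$, it finds a point of $K$ or establishes that $K$ contains no Euclidean ball of radius $\rho$.

2) Suppose that $K$ is compact and contains a ball of radius $\rho$. Let $F$ be convex and continuous on $K$, with an oracle that returns its value and a subgradient at any point of $K$. For $0<\epsilon\le1$ and $k=\lfloor\log_2(2R/(\rho\epsilon))\rfloor+1$, the algorithm finds $\hat y\in K$ with

$$F(\hat y)-\min_KF\ \le\ \epsilon\,\big(\max_KF-\min_KF\big).$$

*Proof:* Suppose that a simplex contains the ball of center $p$ and radius $\rho$. Its coordinates satisfy $\rho\|\nabla\ell_i\|_2\le\ell_i(p)$, so $\sum_i\|\nabla\ell_i\|_2\le1/\rho$. Hadamard's inequality and the arithmetic–geometric mean inequality give $\delta\le(N\rho)^{-N}$. By (4), the volume of the simplex is at least $(N\rho)^N/N!$.

On the other hand, Proposition 1 gives

$$\operatorname{vol}\Delta_k\le\frac{(2^{1-k}NR)^N}{N!}.$$

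Hence $\Delta_k$ contains no ball of radius greater than $2^{1-k}R$.

For 1), use the cuts of the oracle until it confirms a point. If it never does, then either a cycle stops and $K$ is empty, or $K\subset\Delta_k$. Since $2^{1-k}R<\rho$, the claim follows.

For 2), use the cut of the separation oracle when $y\notin K$. When $y\in K$, use $c(r)=\langle F'(y),y-r\rangle$, with $F'(y)$ the subgradient. If this subgradient is zero, $y$ is optimal and we return it. Otherwise all the cuts are nonnegative at a minimizer $y_o$, so no cycle stops.

The set $(1-\epsilon)y_o+\epsilon K$ lies in $K$ and contains a ball of radius $\epsilon\rho>2^{1-k}R$. One of its points, say $r$, is therefore outside $\Delta_k$, and some cut is negative at $r$. As $r\in K$, this is a subgradient cut, made at some $y\in K$. Then

$$F(y)<F(r)\le(1-\epsilon)\min_KF+\epsilon\max_KF .$$

We take for $\hat y$ the best point of $K$ that was queried. $\square$

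*Remark 4:* For a cube or a Euclidean ball centered at the origin one can take $\rho=R$. The bounds become $O(N\log(2/\epsilon))$ calls and $O(N^3\log(2/\epsilon))$ operations. For the cube, the number of calls matches, up to a constant factor, the lower bound $\Omega(N\log(1/\epsilon))$ of Nemirovski and Yudin [9], which holds for $\epsilon$ below an absolute constant.

## VI. CONCLUDING REMARKS

Criterion (1) can be minimized, for real or complex data, by a least-squares scheme that adds, reweights or erases one term at a time. After $O(\log(2n/h))$ cycles, each further bit of accuracy costs $O(n)$ such changes, for any normalized dictionary. The same scheme is a deterministic cutting-plane method with the optimal order of oracle calls and the order of work per call of the ellipsoid method.

The results have several limits. The $O(N^2)$ cost per call is an average over a cycle. We have not analyzed rounding errors or run simulations. The representation returned has at most $n$ atoms ($2n$ for complex data), but its support need not be that of the exact optimum. When the dictionary is given explicitly and $m$ is comparable to $n$, interior-point methods based on fast matrix multiplication [20] are asymptotically faster. Finally, a cycle can start from any simplex known to contain the dual solution, but we have proved no bound for the tracking of time-varying data discussed in [1].
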